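# Revisiting Gradual Domain Adaptation: An Elementary Proof of the Linear Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual domain adaptation (GDA) moves a classifier from a labeled source domain to a target domain in $T$ steps, using $n$ unlabeled samples per step. Wang, Li and Zhao (2022) bounded the target error of *gradual self-training* by $\varepsilon_0+\mathcal O(T\Delta+T/\sqrt n)+\widetilde{\mathcal O}(1/\sqrt{nT})$, where $\varepsilon_0$ is the source error and $T\Delta$ is the Wasserstein length of the path of domains. Their proof combines uniform convergence with the theory of online learning. In this work, we give a short proof from first principles of the explicit bound $\varepsilon_0+\mathcal O\bigl(T\Delta+T\sqrt{\log(e/\delta)/n}\bigr)$ at confidence $1-\delta$. The main observation is that two classifiers that agree on a sample also agree on every block of it. One estimate in expectation therefore controls all moments of their distance, and Markov's inequality finishes the proof. No sequential complexity, exponential concentration inequality or union bound is needed. We also settle, by small examples, two points on which the original statement and its proof differ.

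## 1 Introduction

A classifier can lose much of its accuracy when the data distribution changes. If the change is slow and unlabeled data are observed along the way, the learner can try to follow it. Gradual self-training (Kumar et al., 2020) does so by fitting each new classifier to the predictions of the previous one.

The first guarantee for this algorithm was exponential in the number of steps $T$. Wang et al. (2022, Theorem 1) obtained a guarantee linear in $T$. They analyze one step with a Rademacher generalization bound and the contraction lemma. They then treat the whole run as an online process and apply a forecasting bound based on sequential Rademacher complexity. Since the final guarantee is essentially a sum of $T$ one-step costs, it is natural to ask:

> *Can the linear bound for gradual self-training, including its dependence on the confidence level, be derived directly from the definitions?*

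We show that it can. The error increases by at most a multiple of the path length plus the $L^1$ distances between consecutive classifiers. To bound the $k$-th moment of one such distance, we cut the sample into $k$ blocks. Each block gives an upper bound on the *same* distance. These $k$ bounds are independent, so their expectations multiply. The expectation for one block comes from an inequality about a single random point, which we prove in a few lines. Apart from elementary measure theory, we use only the inequalities of Cauchy–Schwarz, Jensen and Markov.

Two points about the original statement need care. First, its proof uses that each new classifier reproduces its pseudo-labels on the training sample. We state this condition explicitly, and show that the theorem is false without it. Second, the first inequality of the theorem is printed with $\varepsilon_t(h_t)$ but derived with $\varepsilon_t(h_T)$. We prove the derived form in general and the printed form when the minimizers are unique. We also show that the printed form can fail when they are not unique.

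## 2 Related Work

**Gradual Domain Adaptation.** The closest work is Wang et al. (2022) and its journal extension (He et al., 2024), which keeps the online learning analysis. The coupling argument in our Lemma 1 and the idea of telescoping along the path are theirs. Chen et al. (2026) and Huang et al. (2026) also sum transport costs along a path, in bounds for flow-based methods. Saberi et al. (2024) control error propagation for a distributionally robust algorithm. These last three results concern other algorithms and assumptions.

**Rademacher Complexity.** The inequality in our Lemma 2 is a standard consequence of symmetrization and contraction (Ledoux and Talagrand, 1991; Bartlett and Mendelson, 2002). Our proof merges the two into one step. It borrows the independent copy from the ghost-sample argument (Vapnik and Chervonenkis, 1971), and the replacement of one coordinate at a time from the usual proof of contraction (see Meir and Zhang, 2003).

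**Consistent Hypotheses.** Bounding the size of a function that vanishes on a random sample is the subject of $M^*$ estimates in convex geometry (Vershynin, 2015). Mendelson (2013) obtains such estimates without concentration, by a small-ball argument. Our use of blocks is a moment version of confidence amplification by independent repetition (Haussler et al., 1991). Hanneke (2016) also exploits the fact that consistency passes to subsamples.

## 3 Preliminaries

**Notation.** Inputs lie in $\mathcal X\subset\mathbb R^d$. Labels and predictions lie in a compact set $\mathcal Y\subset\mathbb R$. For a distribution $\mu$ on $\mathcal X\times\mathcal Y$, its input marginal is $\mu(X)$, and $\|u\|_\mu=\mathbb E_{x\sim\mu(X)}|u(x)|$. The symbols $\sigma,\sigma_i$ denote uniform random signs, independent of each other and of the data. Logarithms are natural.

### 3.1 Problem Setup

**Domains and Errors.** The domains are $\mu_0,\dots,\mu_T$, from source to target. Given a class $\mathcal H$ and a loss $\ell$, write $\varepsilon_\mu(h)=\mathbb E_\mu\,\ell(h(x),y)$ and $\varepsilon_t=\varepsilon_{\mu_t}$.

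**Definition 1 (Path Length).** Fix $p\ge1$. Let $W_p(\mu,\nu)$ be the infimum of $(\mathbb E\|z-z'\|_2^p)^{1/p}$ over couplings of $z\sim\mu$ and $z'\sim\nu$. Set
$$T\Delta=\sum_{t=1}^T W_p(\mu_{t-1},\mu_t).$$

Our bounds remain true for any larger ground metric, such as $\|x-x'\|_2+|y-y'|$. We work under the four standing assumptions of Wang et al. (2022).

**Assumption 1 (Inputs).** $\mathcal X$ is a compact subset of the Euclidean unit ball.

**Assumption 2 (Classifiers).** Every $h\in\mathcal H$ is $R$-Lipschitz.

**Assumption 3 (Loss).** $\ell$ is $\rho$-Lipschitz in each argument.

**Assumption 4 (Complexity).** There is a constant $B>0$ such that, for each domain $\mu$ and sample size $m$,
$$\mathcal R_m(\mathcal H;\mu):=\mathbb E\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\sigma_ih(x_i)\le\frac B{\sqrt m},\qquad x_i\overset{\text{iid}}{\sim}\mu(X).$$

### 3.2 Gradual Self-Training

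Let $h_0\in\mathcal H$ be the source classifier, and let $S_t$ consist of $n$ i.i.d. points from $\mu_t(X)$. For $t=1,\dots,T$, the algorithm selects, by any measurable rule,
$$h_t\in\operatorname*{argmin}_{f\in\mathcal H}\sum_{x\in S_t}\ell\bigl(f(x),h_{t-1}(x)\bigr).\tag{1}$$
As in the original proof, we take the fit to be exact:
$$h_t(x)=h_{t-1}(x)\quad\text{for all }x\in S_t.\tag{2}$$

**Remarks on Exact Fitting.** Wang et al. (2022) invoke (2) in the second line of the displayed argument in their Appendix A.2. It is automatic whenever $\ell(a,b)>\ell(b,b)$ for $a\ne b$, because $h_{t-1}$ is a candidate in (1). Example 1 below shows that it cannot be dropped.

## 4 Theoretical Analyses

We first bound the change in error over one step by the movement of the domain and of the classifier (Section 4.1). We then bound the movement of the classifier (Section 4.2) and sum along the path (Section 4.3). Complete proofs are in Appendix A.

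### 4.1 Error Difference over One Step

**Lemma 1 (One-Step Error Difference).** For all $f,g\in\mathcal H$ and all distributions $\mu,\nu$ on $\mathcal X\times\mathcal Y$,
$$\varepsilon_\mu(f)-\varepsilon_\nu(g)\le\rho\,\|f-g\|_\mu+\rho\sqrt{R^2+1}\;W_p(\mu,\nu).$$

The quantity $\|f-g\|_\mu$ involves neither the loss nor the labels, so both disappear from the probabilistic part of the argument.

### 4.2 A Block View of Self-Training

Fix a domain $\mu$ and let $\mathcal U=\{f-g:f,g\in\mathcal H\}$. For a sample $S=(x_1,\dots,x_m)$, define
$$G(S)=\sup_{u\in\mathcal U}\Bigl[\|u\|_\mu-\frac1m\sum_{i=1}^m|u(x_i)|\Bigr].$$
Then $G\ge0$, since $0\in\mathcal U$. Any $f,g\in\mathcal H$ that agree on $S$ satisfy $\|f-g\|_\mu\le G(S)$.

**Lemma 2 (Expected Gap).** If $S$ consists of $m$ i.i.d. points from $\mu(X)$, then $\mathbb E\,G(S)\le4B/\sqrt m$.

Classifiers that agree on a sample agree on any $k$ disjoint blocks $S^1,\dots,S^k$ of it. Hence
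$$\|f-g\|_\mu^k\le G(S^1)\cdots G(S^k),\tag{3}$$
and the factors on the right are independent. Taking expectations bounds every moment.

**Proposition 1 (Stability of Self-Training).** Let $S$ consist of $n$ i.i.d. points from $\mu(X)$. Let $f,g\in\mathcal H$ be random classifiers, possibly depending on $S$, that agree on $S$. For every integer $k\ge1$,
$$\mathbb E\,\|f-g\|_\mu^k\le\bigl(4B\sqrt{2k/n}\bigr)^k.$$

### 4.3 Generalization Bound for Gradual Self-Training

For a probability vector $\mathbf q=(q_0,\dots,q_T)$, the discrepancy of Kuznetsov and Mohri (2020) is
$$\operatorname{disc}(\mathbf q)=\sup_{h\in\mathcal H}\Bigl(\varepsilon_T(h)-\sum_{t=0}^Tq_t\varepsilon_t(h)\Bigr).$$

**Theorem 1 (Generalization Bound).** In the setting of Section 3, the following hold.

(a) For every $\mathbf q$ and every realization of the data,
$$\varepsilon_T(h_T)\le\sum_{t=0}^Tq_t\,\varepsilon_t(h_T)+\operatorname{disc}(\mathbf q).\tag{4}$$
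If the minimizers in (1) are unique, $\varepsilon_t(h_T)$ may be replaced by $\varepsilon_t(h_t)$ in the sum.

(b) For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\varepsilon_T(h_T)\le\varepsilon_0(h_0)+\rho\sqrt{R^2+1}\;T\Delta+16\rho B\,T\sqrt{\frac{\log(e/\delta)}n}.\tag{5}$$

**Comparison with the Statement of Wang et al. (2022).** Their main bound, stated for $L$-layer networks, is
$$\varepsilon_T(h_T)\le\varepsilon_0(h_0)+\mathcal O\Biggl(T\Delta+\frac T{\sqrt n}+T\sqrt{\frac{\log(1/\delta)}n}+\frac1{\sqrt{nT}}+\sqrt{\frac{(\log nT)^{3L-2}}{nT}}+\sqrt{\frac{\log(1/\delta)}{nT}}\Biggr),\tag{6}$$
with $\rho,R,B$ treated as constants. Since $\sqrt{\log(e/\delta)}\le1+\sqrt{\log(1/\delta)}$, inequality (5) gives (6) without its last three terms. It does so for every class that satisfies the standing assumptions.

Their first inequality has the form (4), with the additional remainder
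$$\|\mathbf q_N\|_2\bigl(1+\mathcal O(\sqrt{\log(1/\delta)})\bigr)+\mathcal O\bigl(\sqrt{\log T}\;\mathcal R^{\rm seq}_N(\ell\circ\mathcal H)\bigr).\tag{7}$$
Here $N=n(T+1)$ and $\mathbf q_N$ is a vector of sample weights. The sequential complexity $\mathcal R_N^{\rm seq}(\ell\circ\mathcal H)$ is the supremum of $\mathbb E\sup_h\sum_i(\mathbf q_N)_i\,\sigma_i\,\ell(h(x_i),y_i)$ over all choices of $(x_i,y_i)$ as functions of the earlier signs. For fixed $h$ this sum has mean zero, so (7) is nonnegative. Part (a) thus gives the inequality derived in their Appendix A.4. It also gives the printed version, with $\varepsilon_t(h_t)$, when (1) has unique solutions.

**Comparison with the Proof of Wang et al. (2022).** The shortest earlier route to a linear bound that we know is the iteration of their one-step proposition, which they mention in their Section 4.2. It has $T$ failure events, and a union bound over them gives $\log(T/\delta)$ where (6) has $\log(1/\delta)$. The table lists what each argument requires.

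| Task | Published proof | Iterating the one-step bound | This paper |
|---|---|---|---|
| Expected deviation | Symmetrization, contraction lemma | Symmetrization, contraction lemma | One-point inequality (8) |
| High probability | Bounded loss, McDiarmid's inequality | Bounded loss, McDiarmid's inequality | Product bound (3), Markov's inequality |
| Combining the steps | Telescoping, discrepancy estimate, Kuznetsov–Mohri bound, sequential contraction, sequential complexity of networks | Telescoping, union bound (loses $\sqrt{\log T}$) | Telescoping, convexity |

**Remarks on Generality.** Our proof does not require the samples of different domains to be independent. It does use Assumption 4 at sample sizes below $n$. For independent samples, Appendix A.5 gives a variant that uses the assumption only at size $n$ and allows inexact fits, at the price of citing McDiarmid's inequality.

### 4.4 Necessity of the Two Conditions

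Both examples below satisfy Assumptions 1–4 with $\mathcal Y=[-1,1]$, $R=B=1$ and $\rho\le4$. In each, all domains are equal, so $\Delta=0$ and $\operatorname{disc}(\mathbf q)=0$. Neither is used in the proof of Theorem 1.

**Example 1 (Without Exact Fitting, (6) Fails).** Let $\mathcal X=\{1\}$, $\mathcal H=\{x\mapsto wx:|w|\le1\}$ and $\ell(a,b)=(1-ab)^2$. Let $y=1$ with probability $3/4$ and $y=-1$ otherwise. The error of $w$ is $1-w+w^2$, so the best source classifier is $w_0=1/2$, with error $3/4$. One step of (1) minimizes $(1-w/2)^2$ and returns $w_1=1$, with error $1$. The increase is $1/4$ for every $n$, while the remainder in (6) tends to zero for $T=1$ and fixed $\delta$.

**Example 2 (With Ties, the Printed First Inequality Fails).** Let $x$ be uniform on $\mathcal X=\{0,1\}$, let $y=1$, and let $\ell(a,b)=|a-b|$. Then (2) holds. Let $\mathcal H$ consist of $h_0(x)=x$ and the zero function, whose errors are $1/2$ and $1$. Break ties in favor of zero. The algorithm switches permanently to zero at the first time $\tau$ at which $S_\tau$ contains only zeros.

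Take $T=2^{n+1}$ and uniform weights. As $n\to\infty$,
$$\Pr(T/2<\tau\le T)=(1-2^{-n})^{T/2}-(1-2^{-n})^{T}\longrightarrow e^{-1}-e^{-2}>\tfrac15 .$$
On this event, $\varepsilon_T(h_T)=1$ and $\sum_tq_t\varepsilon_t(h_t)\le3/4$. Each of the two sums in the definition of $\mathcal R_N^{\rm seq}$ has $N$ orthogonal terms of size at most $2/N$, so $\mathcal R_N^{\rm seq}\le4/\sqrt N$. For $\delta=1/5$, the remainder (7) therefore tends to zero and cannot cover the gap of $1/4$.

## 5 Conclusion and Discussion

The linear error bound for gradual self-training follows from a coupling inequality, an inequality about one random point, and the fact that agreement on a sample passes to its blocks. The path length $T\Delta$ keeps its role, so the bound still favors intermediate domains near a Wasserstein geodesic. The terms of order $1/\sqrt{nT}$, on the other hand, can be deleted. An explanation of why a moderately large $T$ helps in practice should therefore not rest on those terms. Hard pseudo-labels, for which (2) generally fails, are a natural place to look for one.

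## A Proof

### A.1 Proof of Lemma 1 (One-Step Error Difference)

*Restatement.* $\varepsilon_\mu(f)-\varepsilon_\nu(g)\le\rho\|f-g\|_\mu+\rho\sqrt{R^2+1}\,W_p(\mu,\nu)$.

*Proof.* For $z=(x,y)$ and $z'=(x',y')$, Assumptions 2 and 3 and Cauchy–Schwarz give
$$\begin{aligned}\ell(f(x),y)-\ell(g(x'),y')&\le\rho\bigl(|f(x)-g(x)|+R\|x-x'\|_2+|y-y'|\bigr)\\&\le\rho\,|f(x)-g(x)|+\rho\sqrt{R^2+1}\,\|z-z'\|_2.\end{aligned}$$
Integrate against a coupling of $\mu$ and $\nu$, take the infimum over couplings, and use $W_1\le W_p$ (Jensen). ∎

### A.2 Proof of Lemma 2 (Expected Gap)

*Restatement.* For $m$ i.i.d. points from $\mu(X)$, $\mathbb E\,G(S)\le4B/\sqrt m$.

*Proof.* Let $V\subseteq\mathcal U$ be finite with $0\in V$, and let $x\sim\mu(X)$. We claim that for every function $A:V\to\mathbb R$,
$$\mathbb E\max_{w\in V}\bigl[A(w)+\|w\|_\mu-|w(x)|\bigr]\le\mathbb E\max_{w\in V}\bigl[A(w)+2\sigma w(x)\bigr].\tag{8}$$

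Let $u$ be the random maximizer on the left, with ties broken in a fixed order. Let $v$ have the same law as $u$ and be independent of $x$. Then $\mathbb EA(u)=\mathbb EA(v)$ and $\mathbb E\|u\|_\mu=\mathbb E|v(x)|$. So the left side of (8) equals
$$\mathbb E\Bigl[\frac{A(u)+A(v)}2+|v(x)|-|u(x)|\Bigr]\le\mathbb E\Bigl[\frac{A(u)+A(v)}2+|v(x)-u(x)|\Bigr].$$
Rename $u,v$ as $w_+,w_-$, in the order that makes $w_+(x)\ge w_-(x)$. The last bracket is
$$\tfrac12\bigl[A(w_+)+2w_+(x)\bigr]+\tfrac12\bigl[A(w_-)-2w_-(x)\bigr]\le\mathbb E_\sigma\max_{w\in V}\bigl[A(w)+2\sigma w(x)\bigr],$$
which proves (8).

Apply (8) to $x_1,\dots,x_m$ in turn. At step $i$, condition on all other variables and take $A(w)=\sum_{j<i}2\sigma_jw(x_j)+\sum_{j>i}(\|w\|_\mu-|w(x_j)|)$. This gives
$$\mathbb E\max_{w\in V}\sum_{i=1}^m\bigl(\|w\|_\mu-|w(x_i)|\bigr)\le2\,\mathbb E\sup_{f,g\in\mathcal H}\sum_{i=1}^m\sigma_i\bigl(f(x_i)-g(x_i)\bigr)=4m\,\mathcal R_m(\mathcal H;\mu)\le4B\sqrt m .$$
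Finally, let $V$ increase to a countable subset of $\mathcal U$ that is dense in the uniform norm. Such a subset exists because $C(\mathcal X)$ is separable. By monotone convergence, the left side tends to $m\,\mathbb E\,G(S)$. ∎

### A.3 Proof of Proposition 1 (Stability of Self-Training)

*Restatement.* If $f,g\in\mathcal H$ agree on $n$ i.i.d. points from $\mu(X)$, then $\mathbb E\|f-g\|_\mu^k\le(4B\sqrt{2k/n})^k$ for all integers $k\ge1$.

*Proof.* If $k\le n$, take $k$ disjoint blocks $S^1,\dots,S^k$ of size $m=\lfloor n/k\rfloor\ge n/(2k)$. By (3), independence and Lemma 2,
$$\mathbb E\|f-g\|_\mu^k\le\prod_{j=1}^k\mathbb E\,G(S^j)\le\Bigl(\frac{4B}{\sqrt m}\Bigr)^k\le\bigl(4B\sqrt{2k/n}\bigr)^k.$$
If $k>n$, the bound holds deterministically. Indeed $\mathcal U=-\mathcal U$, so every $u\in\mathcal U$ satisfies $\|u\|_\mu\le\mathbb E\sup_{w\in\mathcal U}\sigma w(x)=2\mathcal R_1(\mathcal H;\mu)\le2B$. ∎

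### A.4 Proof of Theorem 1 (Generalization Bound)

*Restatement.* Inequality (4) always holds, and it holds with $\varepsilon_t(h_t)$ if the minimizers are unique. Inequality (5) holds with probability at least $1-\delta$.

*Proof.* (a) Take $h=h_T$ in the definition of $\operatorname{disc}(\mathbf q)$. By (2), $h_{t-1}$ is also a minimizer in (1), so uniqueness forces $h_0=\dots=h_T$.

(b) Let $D=\frac1T\sum_{t=1}^T\|h_t-h_{t-1}\|_{\mu_t}$. Summing Lemma 1 along the path gives
$$\varepsilon_T(h_T)\le\varepsilon_0(h_0)+\rho\sqrt{R^2+1}\;T\Delta+\rho\,TD.\tag{9}$$
Put $k=\lceil\log(1/\delta)\rceil$ and $b=4B\sqrt{2k/n}$. By (2), Proposition 1 applies to each term of $D$. Convexity of $s\mapsto s^k$ on $[0,\infty)$ then gives $\mathbb ED^k\le b^k$. By Markov's inequality,
$$\Pr(D>eb)\le e^{-k}\le\delta.$$
Since $k\le\log(e/\delta)$ and $4\sqrt2\,e<16$, substituting $D\le eb$ into (9) proves (5). ∎

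### A.5 A Variant for a Single Sample Size and Inexact Fits

This variant is not needed for Theorem 1. Suppose that $S_1,\dots,S_T$ are independent, and require Assumption 4 only for $m=n$. Drop (2), and let $r_t=\frac1n\sum_{x\in S_t}|h_t(x)-h_{t-1}(x)|$. Then, with probability at least $1-\delta$,
$$\varepsilon_T(h_T)\le\varepsilon_0(h_0)+\rho\sqrt{R^2+1}\;T\Delta+\rho\sum_{t=1}^Tr_t+\frac{4\rho BT}{\sqrt n}+\rho R\sqrt{\frac{8T\log(1/\delta)}n}.$$
Under (2) all $r_t$ vanish, and this again implies (6).

*Proof.* We use the inequality of McDiarmid (1989): if a function $F$ of $M$ independent variables changes by at most $c$ when any one variable changes, then $F\le\mathbb EF+c\sqrt{M\log(1/\delta)/2}$ with probability at least $1-\delta$.

Let $F=\sum_tG_t(S_t)$, where $G_t$ is the function $G$ for the domain $\mu_t$. By definition $TD\le\sum_tr_t+F$, and Lemma 2 gives $\mathbb EF\le4BT/\sqrt n$. For $u\in\mathcal U$, the function $|u|$ is $2R$-Lipschitz on a set of diameter at most $2$. We may therefore take $c=4R/n$ and $M=nT$. Substitute the resulting bound on $TD$ into (9), whose derivation did not use (2). ∎
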